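# The Sharp Uniform Stability of Nesterov Accelerated Gradient on Smooth Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case uniform stability of Nesterov Accelerated Gradient (NAG) on $\beta$-smooth, $\gamma$-strongly convex losses, for every step size $\eta\le1/\beta$ and momentum $\mu\in[0,1)$. With $n$ samples, batch size $b$ and $T$ iterations, it is
$$\frac1n+\min\Big\{\frac{\rho^T}{n},\ \min\Big(1,\frac{bT}n\Big)\big(r^T+b^{-1/2}\big)\Big\},$$
up to constant factors and arbitrarily small changes in two rates. Here $\rho$ is the rate certified by the sector integral quadratic constraint (IQC), and $r$ is the worst-case convergence rate. For single-sample NAG with the standard tuning, we improve the $O(1/\sqrt n)$ bound stated by Li and Daescu to the optimal $\Theta(1/n)$ when the condition number $\kappa$ is below $6+4\sqrt2$. Above this value their bound fails, and the true order is $\min(1,T/n)$. For full-batch NAG the term $b^{-1/2}$ is absent. If $\rho>1$, its worst stability over all horizons is $n^{-\alpha+o(1)}$ with $\alpha=\log(1/r)/\log(\rho/r)$. The lower bounds come from two constructions, one for the transient and one for the noise floor.

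## 1 Introduction

A method that fits its training set well may still predict poorly on fresh data. One way to rule this out is to show that no single training example has much influence on the output. We study this influence in empirical risk minimization,
$$\min_{w\in\mathbb R^d}\ \frac1n\sum_{i=1}^nf(w,z_i),\qquad S=(z_1,\dots,z_n),\quad n\ge3,$$
when the optimizer is NAG. Momentum can amplify a small change in the data, while strong convexity pulls the original and perturbed runs toward nearby minimizers. We identify the balance between these two effects.

### 1.1 Convexity Properties of the Smooth Strongly Convex Regime

Fix $0<\gamma<\beta$ and let $\kappa=\beta/\gamma$. No strongly convex function has bounded gradients on all of $\mathbb R^d$, so we impose the gradient bound only where the algorithm operates.

**Definition 1 (Admissible Loss).** A loss $f$, together with an initial point, is *admissible* if the following hold.

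1. Each $f(\cdot,z)$ is $\gamma$-strongly convex and $\beta$-smooth on $\mathbb R^d$.
2. For all $z$, we have $\|\nabla f(w,z)\|\le G$ on a convex set that contains every iterate $w_t$ the algorithm can produce from any dataset.

By Lemma 7 below, this covers smooth convex Lipschitz losses with a ridge penalty, such as regularized logistic regression with bounded features.

### 1.2 Nesterov Accelerated Gradient

Fix $0<\eta\le1/\beta$ and $0\le\mu<1$. Starting *from rest*, that is, with $v_0=w_0$, the constant-momentum form of the method of Nesterov (1983) computes
$$v_{t+1}=w_t-\frac\eta b\sum_{i\in\mathcal B_t}\nabla f(w_t,z_i),\qquad w_{t+1}=(1+\mu)v_{t+1}-\mu v_t. \tag{1}$$
The *standard tuning* is $\eta=1/\beta$ and $\mu=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. We consider two sampling schemes, each with a noise level $\nu$.

- **Mini-batch.** Each $\mathcal B_t$ consists of $b\le n$ fresh, independent, uniform indices, and $\nu=b^{-1/2}$.
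- **Full-batch.** Here $\mathcal B_t=\{1,\dots,n\}$, $b=n$ and $\nu=0$.

It is convenient to replace $f$ by $h=\frac12\|w\|^2-\eta f$, so that a gradient step reads $v_{t+1}=\nabla h(w_t)$. Put
$$p=1-\eta\beta,\qquad q=1-\eta\gamma,\qquad m=\tfrac{p+q}2,\qquad s=\tfrac{q-p}2 .$$
Then $0\le p<q<1$, and $h$ belongs to the class $\mathcal F$ of $p$-strongly convex, $q$-smooth functions. In particular, $\nabla h-m\,\mathrm{id}$ is $s$-Lipschitz. The state is $X_t=(w_t,v_t)$, and we write
$$A(H)=\begin{bmatrix}(1+\mu)H&-\mu I\\ H&0\end{bmatrix},\qquad B=\begin{bmatrix}(1+\mu)I\\ I\end{bmatrix}.$$

Throughout, $c,C>0$ may depend on $\gamma,\beta,\eta,\mu$ and on the rates chosen in a statement. They never depend on $n,b,T,G$ or the dimension.

### 1.3 Algorithmic (Uniform) Stability

We use the notion of Bousquet and Elisseeff (2002), in the coupled form adopted by Li and Daescu (2026).

**Definition 2 (Worst-Case Uniform Stability).** Let $S,S'$ differ at one index $j$, and let $w_t,w_t'$ be the runs of (1) on them with the same batches. Then
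$$\epsilon(n,b,T)=\sup\ \mathbb E\,|f(w_T,z)-f(w_T',z)|,$$
where the supremum is over dimensions, admissible losses, $S$, $S'$ and $z$.

Let $k_t$ be the number of times $j$ occurs in $\mathcal B_t$, so that $\mathbb Ek_t=b/n$.

Hardt et al. (2016) proved the bound $2G^2/(\gamma n)$ for SGD. Chen et al. (2018) obtained an $O(1/n)$ bound for full-batch NAG on quadratics. Li and Daescu (2026, Theorem 15) state an $O(1/\sqrt n)$ bound, uniform in $T$, for (1) with $b=1$.

Two other recent bounds restrict the parameters. Fabiani (2026) obtains $O(1/n)$ for full-batch methods when a matrix inequality certifies contraction. Lei et al. (2026) bound the weaker on-average stability on convex losses when $\eta\beta$ is at most a constant times $(1-\mu)^2$.

In the other direction, Attia and Koren (2021) showed that full-batch NAG is exponentially unstable without strong convexity. Yuan and Ma (2020) showed exponential sensitivity to the initialization with strong convexity. To our knowledge, matching bounds for $\epsilon(n,b,T)$ were not known outside the contracting regime.

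### 1.4 The Growth Rate and the Convergence Rate

Let $L(\zeta)=(1+\mu)\zeta-\mu$, and let $\mathbb D\subset\mathbb C$ be the closed disc with diameter $[p,q]$.

**Definition 3 (Growth Rate).** $\rho=\max\{|\zeta|:\zeta^2=\lambda L(\zeta)\text{ for some }\lambda\in\mathbb D\}$. Equivalently, $\rho$ is the largest modulus of a point $\zeta$ at which
$$F(\zeta):=|\zeta^2-mL(\zeta)|^2-s^2|L(\zeta)|^2\le0 .$$

This is the rate given by the circle criterion, or sector IQC, of Lessard et al. (2016).

**Definition 4 (Convergence Rate).** Let $\Phi(t)$ be the supremum of $\|X_t\|$ over exact runs with $\|X_0\|\le1$, on functions $h\in\mathcal F$ with $\nabla h(0)=0$, in any dimension. By rescaling, $\Phi$ is submultiplicative. We set $r=\lim_t\Phi(t)^{1/t}=\inf_t\Phi(t)^{1/t}$.

## 2 Direct Construction of the NAG Lyapunov Estimates

**Theorem 5 (Lyapunov Function for NAG).** *For each $\bar\rho>\rho$ there is a $2\times2$ matrix $P\succ0$ such that $\mathcal V(X)=X^\top(P\otimes I)X$ satisfies*
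$$\mathcal V\big((1+\mu)v_+-\mu v,\ v_+\big)\le\bar\rho^{\,2}\,\mathcal V(w,v)\qquad\text{whenever }\|v_+-mw\|\le s\|w\|. \tag{2}$$
*For the standard tuning, put $\varsigma=1-\kappa^{-1/2}$. Then $\rho=\sqrt2\,\varsigma$, and (2) holds with $\bar\rho=\rho$ for*
$$\mathcal V(w,v)=\|v\|^2+2\|qw/\varsigma-v\|^2 .$$

**Proof.** We use the bounded real lemma, a case of the Kalman–Yakubovich–Popov lemma (Rantzer, 1996). It says that if $A_0$ has spectral radius below one and $|C_0(\zeta-A_0)^{-1}B_0|<1$ on the unit circle, then some $P\succ0$ satisfies
$$\|A_0X+B_0u\|_P^2-\|X\|_P^2\le u^2-(C_0X)^2\quad\text{for all }X,u.$$

In dimension one, write $v_+=mw+u$, so that the next state is $A(m)X+Bu$. The spectral radius of $A(m)$ is at most $\rho$. The transfer function from $u$ to $w$ is $L(\zeta)/(\zeta^2-mL(\zeta))$, and its modulus is below $1/s$ on $|\zeta|=\bar\rho$ because $F>0$ there. Apply the lemma with $A_0=A(m)/\bar\rho$, $B_0=B/\bar\rho$ and $C_0X=sw$. Summing over coordinates gives (2).

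For the standard tuning, $p=0$ and $qL(\zeta)=2\varsigma\zeta-\varsigma^2$. Hence
$$\varsigma^{-4}F(\varsigma\xi)=2\big(\operatorname{Re}\xi-\tfrac12|\xi|^2\big)^2+\tfrac12|\xi|^2(|\xi|^2-2).$$
This is positive for $|\xi|>\sqrt2$ and vanishes at $\xi=1+i$, so $\rho=\sqrt2\,\varsigma$.

The condition in (2) now reads $\langle v_+,qw-v_+\rangle\ge0$. The next value of $\mathcal V$ is $\mathcal V_+=\|v_+\|^2+2\|v_+-\varsigma v\|^2$, and expanding both sides shows that
$$2\varsigma^2\mathcal V(w,v)-\mathcal V_+=4\langle v_+,qw-v_+\rangle+\|v_++2\varsigma v-2qw\|^2\ge0.\qquad\blacksquare$$

**Lemma 6 (Location of the Threshold).** *We have $\rho<1$ if*
$$(3\mu-1)(p+q)-2\mu(1+\mu)pq<\eta\sqrt{8\mu\beta\gamma(p+q)},$$
*and $\rho>1$ if the reverse strict inequality holds. For the standard tuning, $\rho<1$ exactly when $\kappa<6+4\sqrt2$, and $\rho>1$ exactly when $\kappa>6+4\sqrt2$.*

**Proof.** Call the left side $J_0$. On the unit circle, with $y=1-\operatorname{Re}\zeta\in[0,2]$,
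$$F=\eta^2\beta\gamma-J_0y+2\mu(p+q)y^2 .$$
If $J_0>0$, the vertex of this parabola lies in $(0,3/4)$. So the stated inequality holds exactly when $F>0$ on the circle.

In that case no root of $\zeta^2=\lambda L(\zeta)$ crosses the circle as $\lambda$ ranges over $\mathbb D$. For real $\lambda\in[0,1)$ both roots lie inside it, so $\rho<1$. Under the reverse inequality, $F<0$ at some point of the circle, hence also just outside it. The last claim follows from Theorem 5. $\blacksquare$

**Lemma 7 (Convergence under Errors).** *We have $0<r<1$. Let $\bar r>r$ and $h\in\mathcal F$, let $w^*$ be the fixed point of $\nabla h$, and put $X^*=(w^*,w^*)$. Every run with $v_{t+1}=\nabla h(w_t)+d_t$ satisfies*
$$\|X_T-X^*\|\le C\Big(\bar r^{\,T}\|X_0-X^*\|+\sum_{t<T}\bar r^{\,T-t}\|d_t\|\Big).$$

**Proof.** The quadratic $mw^2/2$ shows that $r>0$. Now take an exact run with $w^*=0$, and let $f$ correspond to $h$. Convexity and $\eta\le1/\beta$ give the usual descent inequality
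$$2\eta\big(f(v_{t+1})-f(v_t)\big)\le\|w_t-v_t\|^2-\|v_{t+1}-v_t\|^2 .$$
For $t\ge1$ we have $w_t-v_t=\mu(v_t-v_{t-1})$. Summing therefore gives $\sum_t\|v_{t+1}-v_t\|^2\le C\|X_0\|^2$. Since $\eta\gamma\|w_t\|\le\|w_t-v_{t+1}\|$, it follows that $\sum_t\|X_t\|^2\le C\|X_0\|^2$.

Restarting at time $i\le t$ gives $\|X_t\|^2\le C\|X_i\|^2$. Summing over $i$ gives $t\|X_t\|^2\le C^2\|X_0\|^2$, so $r<1$.

Finally, choose $N$ with $\Phi(N)\le\bar r^N$. The update is Lipschitz, so over at most $N$ steps the errors move the state by at most $C\sum\|d_t\|$. Iterating over blocks of length $N$ proves the estimate. $\blacksquare$

## 3 Uniform Stability of NAG via the Two Rates

Put $\pi=\min(1,bT/n)$ and
$$\Psi(x,y)=\frac1n+\min\Big\{\frac{x^T}n,\ \pi\,(y^T+\nu)\Big\}.$$

**Theorem 8 (Sharp Uniform Stability of NAG).** *Let $0<\eta\le1/\beta$ and $\mu\in[0,1)$. Choose any $0<\underline\rho<\rho<\bar\rho$ and $0<\underline r<r<\bar r<1$. Under either sampling scheme, for all $n\ge3$, $b\le n$ and $T\ge1$,*
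$$c\,G^2\,\Psi(\underline\rho,\underline r)\ \le\ \epsilon(n,b,T)\ \le\ C\,G^2\,\Psi(\bar\rho,\bar r). \tag{3}$$
*For the standard tuning we also have the explicit bound*
$$\epsilon(n,b,T)\le\frac{3\sqrt2\,G^2}{\beta n}\sum_{t=0}^{T-1}\Big(\sqrt2\,(1-\kappa^{-1/2})\Big)^t. \tag{4}$$

**Proof.** Let $\Delta$ denote the difference between the two runs. The losses differ by at most $G\|\Delta w_T\|$. We bound this distance in two ways.

*Growth of the difference.* Let $h_t\in\mathcal F$ correspond to the batch loss on $S$. Then
$$\Delta v_{t+1}=\nabla h_t(w_t)-\nabla h_t(w_t')+\Xi_t,\qquad\|\Xi_t\|\le2\eta Gk_t/b .$$
Apply Theorem 5 with a rate $\rho_1\in(\rho,\bar\rho)\setminus\{1\}$. Since $\sqrt{\mathcal V}$ is a norm,
$$\sqrt{\mathcal V(\Delta X_{t+1})}\le\rho_1\sqrt{\mathcal V(\Delta X_t)}+\sqrt{\mathcal V(B\Xi_t)} .$$
Taking expectations gives
$$\mathbb E\|\Delta w_T\|\le CG(1+\bar\rho^{\,T})/n. \tag{5}$$
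For the standard tuning we may take $\rho_1=\rho$. In that case $\mathcal V(B\Xi)=3\|\Xi\|^2$ and $\|w\|\le\|qw/\varsigma\|\le\sqrt{3\mathcal V(w,v)/2}$, which proves (4).

*Convergence of both runs.* Both runs are inexact runs on $\bar f=\frac1{n-1}\sum_{i\ne j}f(\cdot,z_i)$, whose minimizer is within $G/\gamma$ of $w_0$. Condition on the whole sequence $k=(k_t)$. Under mini-batch sampling, the remaining draws are independent and uniform on the indices other than $j$. So under either scheme the errors satisfy
$$\mathbb E[\|d_t\|\mid k]\le\eta G(\nu+2k_t/b).$$
Lemma 7 gives
$$\mathbb E[\|\Delta w_T\|\mid k]\le CG\Big(\bar r^{\,T}+\nu+\sum_{t<T}\bar r^{\,T-t}k_t/b\Big).$$
The runs coincide unless $k_t>0$ for some $t<T$, which has probability at most $\pi$. Hence
$$\mathbb E\|\Delta w_T\|\le CG\big(\pi(\bar r^{\,T}+\nu)+1/n\big).$$
Together with (5), this is the upper bound in (3).

*Lower bound.* We have
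$$\Psi(\underline\rho,\underline r)\le\frac1n+\min\Big\{\frac{\underline\rho^T}n,\pi\underline r^T\Big\}+\min\Big\{\frac{\underline\rho^T}n,\pi\nu\Big\}.$$
Lemma 10 shows that $\epsilon\ge cG^2/n$, which suffices if $\underline\rho\le1$ or $T\le C$. In the remaining case, Theorems 14 and 17 supply the other two terms. $\blacksquare$

**Corollary 9.** *Fix $G$. If $\rho<1$, then $\epsilon(n,b,T)=\Theta(1/n)$ for all $b$ and $T$. If $\rho>1$, put $\alpha=\log(1/r)/\log(\rho/r)\in(0,1)$. Then:*

1. *For single samples, $\epsilon(n,1,T)=\Theta(\min\{1,T/n\})$ for all $T$.*
2. *For mini-batches and $T\ge C\log(2b)$, we have $\epsilon(n,b,T)=\Theta\big(\min\{T\sqrt b/n,\ 1/\sqrt b\}\big)$.*
3. *For mini-batches, $\sup_T\epsilon(n,b,T)=b^{o(1)}\big(b^{-1/2}+b^{1-\alpha}/n\big)$ as $b\to\infty$.*
4. *For full batches, $\sup_T\epsilon(n,n,T)=n^{-\alpha+o(1)}$.*

**Proof.** If $\rho<1$, take $\bar\rho<1$ in (3). Otherwise take $\underline\rho>1$. In items 1 and 2 we have $\bar r^{\,T}\le\nu$ and $\underline\rho^T\ge cT\sqrt b$, so both sides of (3) have order $\pi\nu$.

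For items 3 and 4, use $b/n\le\pi\le bT/n$, and absorb the factor $T$ by increasing $\bar r$ slightly. For $x>1>y$, the quantity $\sup_T\min\{x^T/b,y^T\}$ has order $b^{-\log(1/y)/\log(x/y)}$. Now let the four rates tend to $\rho$ and $r$. $\blacksquare$

**Remark.** Single-sample NAG is the setting of Li and Daescu (2026). For $\rho<1$, their $O(1/\sqrt n)$ improves to $\Theta(1/n)$. For $\rho>1$, and with bounded gradients read as in Definition 1, that rate holds exactly when $T=O(\sqrt n)$. After $n$ steps the worst-case stability is of constant order. Their proof requires a Lyapunov function to contract but does not verify this. By Lemma 11(a), no positive definite quadratic form contracts for all allowed Hessians when $\rho>1$.

**Remark.** For the standard tuning and runs from rest, Pokutta and Stellato (2026, Theorem 4.1 and Corollary 4.3) show that the worst-case asymptotic factor for the distance to the minimizer is $1-(\frac23+o(1))\kappa^{-1/2}$. This factor equals $r$, as noted after Lemma 13. Consequently
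$$\alpha=\frac{4+o(1)}{3\ln2\,\sqrt\kappa}\qquad(\kappa\to\infty).$$
For comparison, the exponent on quadratics is $1$ (Chen et al., 2018).

## 4 Lower Bound in the Transient via Interpolation

All our examples have the form
$$f(w,z)=\eta^{-1}\big(\tfrac12\|w\|^2-h(w)-\langle z,w\rangle\big),\qquad h\in\mathcal F,\quad\|z\|\le C,\quad\|\nabla h(w_0)-w_0\|\le C, \tag{6}$$
with $C\ge1$. For such a loss, $v_{t+1}$ equals $\nabla h(w_t)$ plus the batch mean of the $z_i$.

**Lemma 10 (Reduction to Iterates).** *For an example of the form (6) and a unit vector $\mathbf e$, we have $\epsilon\ge cG^2\,\mathbb E|\langle\mathbf e,\Delta w_T\rangle|$. Moreover, $\epsilon\ge cG^2/n$ always.*

**Proof.** By Lemma 7, all iterates stay in a ball of constant radius around $w^*$. The gradients are bounded by a constant on this ball. Replacing $f$ by $\sigma^2f(\cdot/\sigma,z)$ and $w_0$ by $\sigma w_0$, with $\sigma=cG$, makes the loss admissible. The loss differences at $z=\mathbf e$ and $z=-\mathbf e$ then differ by $2\sigma^2|\langle\mathbf e,\Delta w_T\rangle|/\eta$. This proves the first claim.

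Let $e_t$ be the $w$-iterates for $h=\lambda w^2/2$, started from rest at $1$. Then $e_t$ is a polynomial of degree $t$ in $\lambda$. Avoiding countably many values, we fix $\lambda\in(p,q)$ for which the $e_t$ are distinct and nonzero. Since $e_t\to0$,
$$|e_i-e_j|\ge c\qquad\text{for }i\in\{0,1\},\ j\ne i. \tag{7}$$
With this $h$, start at $0$ and take $S=(0,\dots,0)$ and $S'=(0,\dots,0,1)$. Then $w_T=0$ and $\mathbb Ew_T'=(1-e_T)/((1-\lambda)n)$, so (7) proves the second claim. $\blacksquare$

From now on we assume $\rho>1$, which forces $\mu>0$. The variable is $w=(x,y)$ with $y\in\mathbb R^2$, and $x$ selects the curvature in $y$. Amplifying a perturbation by varying the curvature along a run is the mechanism of Assran and Rabbat (2020), Yuan and Ma (2020), and Attia and Koren (2021).

Let $Y_t\in\mathbb R^4$ be the $y$-part of the state, with first component $y_t$. Let $\mathcal H$ be the set of symmetric $2\times2$ matrices with spectrum in $(p,q)$, and fix a unit vector $\mathbf e\in\mathbb R^2$.

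**Lemma 11 (Amplification and Steering).**

*(a) For $0<\rho_1<\rho$, there are matrices $H_0,H_1,\dots$ in a compact subset of $\mathcal H$ and a solution of $Y_{t+1}=A(H_t)Y_t$ with $\|y_t\|\ge\rho_1^t$.*

*(b) Let $Y=(y,v)$ with $y\ne0$, and let $d_0,d_1\in\mathbb R^2$. On pairs of symmetric matrices, the polynomial map*
$$(H,H')\mapsto A(H')\big(A(H)Y+Bd_0\big)+Bd_1$$
*has dense image in $\mathbb R^4$.*

**Proof.** (a) Choose $\lambda$ in the interior of $\mathbb D$ such that $\zeta^2=\lambda L(\zeta)$ has a root with $|\zeta|>\rho_1$. Identify $\mathbb R^2$ with $\mathbb C$ and set
$$H_ty=my+(\lambda-m)(\zeta/\bar\zeta)^t\,\bar y .$$
This map is symmetric, with eigenvalues $m\pm|\lambda-m|$. The sequence $Y_t=(\zeta^t,\lambda\zeta^{t-1})$ solves the recursion.

(b) The vector $v'=Hy+d_0$ can be chosen freely. For all but one choice, $y'=(1+\mu)v'-\mu v$ is nonzero, and then $v''=H'y'+d_1$ can also be chosen freely. The final state is an invertible linear function of $(v',v'')$. $\blacksquare$

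We encode a point $w$, a gradient $\nabla h(w)$ and a value $h(w)$ as a *datum* $(u,g,a)$, through
$$w=u+g,\qquad\nabla h(w)=pu+qg,\qquad h(w)=\tfrac p2\|w\|^2+(q-p)\big(a+\tfrac12\|g\|^2\big).$$
For a family of data, put
$$a_i^*=\langle u_i,g_i\rangle-a_i,\qquad Q_{ij}=a_i+a_j^*-\langle u_i,g_j\rangle .$$
These quantities add under orthogonal sums of data.

**Lemma 12 (Interpolation; Taylor et al., 2017, Theorem 4).** *A finite family of data comes from some $h\in\mathcal F$ if and only if $Q_{ij}\ge0$ for all $i,j$.*

A worst-case run may satisfy some of these inequalities with equality, which leaves no room to insert a perturbation. The next lemma, proved in Appendix A, creates this room at an arbitrarily small cost in the rate.

**Lemma 13 (Strictly Interpolable Run).** *For $0<r_1<r$ and every $T$, there is an exact finite-dimensional run from rest whose data satisfy $\|u_0\|+\|g_0\|\le C$ and $Q_{ij}\ge c\,r_1^{2T}$ for all distinct $i,j\le T$.*

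Since $Q_{ij}+Q_{ji}\le\frac14\|w_i-w_j\|^2$, the lemma also shows that restricting to runs from rest does not change $r$.

**Theorem 14 (Transient Lower Bound).** *Let $1<\underline\rho<\rho$, $0<\underline r<r$ and $T\ge4$. Under either sampling scheme, $\epsilon\ge cG^2\min\{\underline\rho^T/n,\ \pi\underline r^T\}$.*

**Proof.** Choose $\underline\rho<\rho_1<\rho<\rho_2$ and $r_1<r$ with $r_1\rho_1/\rho_2>\underline r$. Let $x_t$ be the run of Lemma 13. For small constants $c_0$ and then $c_1$, put
$$R=c_0r_1^T,\qquad\varepsilon=\min\{1/b,\ c_1R\rho_2^{-T}\}.$$
Given $H_0,\dots,H_{T-1}\in\mathcal H$, consider the recursion
$$Y_{t+1}=A(H_t)Y_t+\varepsilon k_tB\mathbf e,\qquad Y_0=0. \tag{8}$$

*Realizing (8).* For each $t<T$, take $y=0$ and the finitely many possible values $y$ of $y_t$ with $\|y\|\le R$. For each such $y$, form the orthogonal sum of the datum at $x_t$ and the datum of $\frac12y^\top H_ty$ at $y$.

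Two data with the same $t$ have $Q\ge0$. Two data with different $t$ have $Q\ge cr_1^{2T}-R^2\ge0$. Lemma 12 therefore gives an interpolant $h\in\mathcal F$.

Use this $h$ in (6), starting at $(x_0,0)$. Let all samples be zero except $z_n'=(0,b\varepsilon\mathbf e)$. The run on $S$ has $y_t=0$ for $t\le T$. The run on $S'$ follows (8) up to time $T$, provided $\|y_t\|\le R$ for all $t<T$.

*Staying in range.* Let $E$ be the event that $\sum_{t\ge3}k_t\rho_2^{-t}\le2/(\rho_2-1)$ and that $(k_0,k_1,k_2)$ equals $(1,0,0)$ for mini-batches, or $(1,1,1)$ for full batches. Independence, Markov's inequality and $(1-1/n)^b\ge1/4$ give $\mathbb P(E)\ge cb/n$. On $E$, Theorem 5 gives $\|Y_t\|\le C\varepsilon\rho_2^T\le R$ for all $t\le T$.

*Choosing the matrices.* Take $H_0=mI$, and let $H_3,\dots,H_{T-1}$ be the first $T-3$ matrices of Lemma 11(a). The linear part of the map $Y_3\mapsto y_T$ then has norm at least $c\rho_1^T$. Let $\Lambda$ be its top right singular vector, viewed as a functional.

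On $E$ we have $Y_3=\varepsilon\Gamma(H_1,H_2)$, where $\Gamma$ is a fixed polynomial map with dense image by Lemma 11(b). For every nonzero functional $\Lambda'$, the oscillation of $\Lambda'\circ\Gamma$ on the open set $\mathcal H^2$ is therefore positive. By compactness it is at least $c$ for all unit $\Lambda'$, and in particular for $\Lambda$.

So two choices of $(H_1,H_2)$ give values of $y_T$ that differ by at least $c\varepsilon\rho_1^T$ everywhere on $E$. For one of them,
$$\mathbb E\big[\|y_T\|\mathbf 1_E\big]\ge c\,\frac bn\,\varepsilon\rho_1^T\ge c\min\Big\{\frac{\rho_1^T}n,\ \frac bn\Big(\frac{r_1\rho_1}{\rho_2}\Big)^T\Big\}.$$
Since $(r_1\rho_1/\rho_2)^T\ge cT\underline r^T$, Lemma 10 applied to one of the two coordinates of $y$ finishes the proof. $\blacksquare$

## 5 Lower Bound at the Noise Floor via Random Curvature

Once the transient has died out, $x$ no longer records the time. It still records the recent sampling noise. We extract random bits from this record and let them select the curvature.

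**Lemma 15 (Amplifying Rule).** *Let $1<\rho_2<\rho$. There are integers $K,N_1$ and a map $\mathsf H:\{0,1\}^K\to\mathcal H$, with $\mathsf H(0,\dots,0)=mI$, such that the recursion*
$$Y_{t+1}=A\big(\mathsf H(\sigma_{t-1},\dots,\sigma_{t-K})\big)Y_t$$
*has the following properties for every $Y_0\ne0$ and all past bits $\sigma_{-1},\dots,\sigma_{-K}$.*

*(a) If $\sigma_0,\sigma_1,\dots$ are i.i.d. with mean in $[0.01,0.99]$, then $\mathbb E\log(\|Y_N\|/\|Y_0\|)\ge N\log\rho_2-C$ for all $N$.*

*(b) Some choice of $\sigma_0,\dots,\sigma_{N_1-1}$ gives $\|y_{N_1}\|\ge c\|Y_0\|$.*

**Proof.** Fix $\rho_3\in(\rho_2,\rho)$. Let $\mathcal K\subset\mathcal H$ be a closed ball of positive radius around $mI$, in operator norm, that contains the matrices of Lemma 11(a) for $\rho_3$. Choose $a\ge\log\rho_3$ with $\|A(H)^{\pm1}\|\le e^a$ on $\mathcal K$. Let $\delta>0$ be small, and choose $J$ with $3\cdot0.99^J<\delta$.

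*Blocks.* A block of length $\ell$ has three parts.

1. It takes $9J$ steps with the matrix $mI$, during which $9J$ fresh bits arrive.
2. It takes three steps with matrices $H,H',H''\in\mathcal K$. Each of their nine free entries is an injective function of its own group of $J$ of those bits.
3. It follows the sequence of Lemma 11(a) for the remaining steps.

For a unit functional $\Lambda$ and a unit vector $Y$, consider
$$\Lambda A(H'')A(H')A(H)Y. \tag{9}$$
Some symmetric $H$ makes the first component of $A(H)Y$ nonzero. By Lemma 11(b), (9) is therefore a nonzero polynomial of degree at most three in the nine entries.

The entries are independent, and their atoms have mass at most $0.99^J$. The Schwartz–Zippel argument shows that (9) vanishes with probability at most $3\cdot0.99^J<\delta$. There are finitely many outcomes, and $\Lambda$, $Y$ and the mean of the bits range over compact sets. Hence there is $c_J>0$ such that (9) always has modulus at least $c_J$ with probability at least $1-\delta$.

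Take $\Lambda$ to be the top right singular vector of the product in part 3. With probability at least $1-\delta$, the block increases $\log\|Y\|$ by at least $\ell\log\rho_3-C_J$. It never decreases it by more than $a\ell$. Fix $\ell$ so large that the expected increase is at least $\ell(\log\rho_3-3a\delta)$.

*Scheduling.* We use the marker construction from ergodic theory. Choose $\ell'\ge\ell$ with $\ell\cdot0.99^{\ell'}\le\delta$. Call $t$ a *marker* if $(\sigma_{t-\ell'},\dots,\sigma_{t-1})=(1,\dots,1,0)$. Markers are at least $\ell'$ apart. Choose a multiple $K'$ of $\ell$ so that, for i.i.d. bits, $K'$ consecutive times contain no marker with probability at most $\delta$.

At each marker, abort the current block and begin running consecutive blocks. If the last $K'$ times contain no marker, call the step *idle* and use $mI$. This rule depends only on the last $K=K'+\ell'$ bits, and it gives $mI$ when they are all zero.

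Credit each block that starts in $[0,N)$ with the increase it would achieve if completed. Whether a block starts at $t$ is determined by earlier bits, as is $Y_t$. So each credit has conditional mean at least $\ell(\log\rho_3-3a\delta)$. The number of such blocks is at least $(N-\ell-\#\text{idle})/\ell$. The actual increase falls short of the total credit by at most
$$2a\ell(\#\text{markers}+2)+a\,\#\text{idle}.$$
Also $\mathbb E\,\#\text{markers}\le\delta N/\ell+C$ and $\mathbb E\,\#\text{idle}\le\delta N+C$. The expected increase is thus at least $N(\log\rho_3-7a\delta)-C$, which proves (a) for small $\delta$.

For (b), take $N_1=\ell'+9J+3$. First spell out a marker. Then choose the next $9J$ bits so that (9) has modulus at least $c_J$, with $\Lambda$ a coordinate of $y$. $\blacksquare$

**Lemma 16 (Reading the Noise).** *There is $\omega\in(0,1)$ with the following property. For every $K$ and $\delta>0$, there are $\lambda_1,\dots,\lambda_D\in(p,q)$ and linear functionals $\Lambda_1,\dots,\Lambda_K$ on $\mathbb R^D$ such that, for all real inputs $\xi_t$, the run $x_t$ from rest at $0$ with $v_{t+1}=\operatorname{diag}(\lambda_i)x_t+\xi_t\mathbf 1$ satisfies*
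$$|\Lambda_k(x_t)-\xi_{t-k}|\le\delta M_t\quad(k\le\min\{K,t\}),\qquad M_t:=\sum_{i=1}^t\omega^i|\xi_{t-i}| .$$

**Proof.** Let $g(u)=(1+\mu)u-\mu u^2$. The impulse response of a coordinate with curvature $\lambda$ has generating function $g_\lambda=g/(1-\lambda g)$. The polynomial $g$ is injective on $|u|<(1+\mu)/(2\mu)$, and $1-mg$ has no zero in the closed unit disc. So for some $\omega<1$, the function $g_m$ is holomorphic and injective near the disc $|u|\le1/\omega$.

By Runge's theorem, each $u^k$ is a uniform limit on this disc of polynomials in $g_m$. For $k\ge1$ their constant terms can be dropped, since $g_m(0)=0$. Moreover,
$$g_m^{\,i+1}=\frac1{i!}\,\partial_\lambda^ig_\lambda\Big|_{\lambda=m}$$
is a uniform limit of finite differences in $\lambda$. Thus a finite linear combination of functions $g_\lambda$, with $\lambda$ near $m$, is within $\delta$ of $u^k$ on the disc. By Cauchy's estimate, the $i$th coefficient of the error is at most $\delta\omega^i$. $\blacksquare$

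**Theorem 17 (Noise-Floor Lower Bound).** *Let $1<\underline\rho<\rho$ and $T\ge C$. Under mini-batch sampling, $\epsilon\ge cG^2\min\{\underline\rho^T/n,\ \pi\nu\}$. The examples are $C^\infty$, and their dimension does not depend on $n$, $b$ or $T$.*

**Proof.** Fix $\underline\rho<\rho_1<\rho_2<\rho$, and take $\mathsf H,K,N_1$ from Lemma 15. Two constants $\delta_1\le1/8$ and $\bar M$ will be fixed in Step 3. We write $\mathbb E_t$ for expectation given the batches before time $t$.

**Step 1: the data.** Choose $\phi_1,\dots,\phi_n\in\{-1,0,1\}$ with $\phi_n=0$ and with $\lfloor(n-1)/2\rfloor$ values of each sign. Put $\xi_t=b^{-1/2}\sum_{i\in\mathcal B_t}\phi_i$. This variable is symmetric, with $\frac12\le\mathbb E\xi_t^2\le1$ and $\mathbb E\xi_t^4\le3$. The same holds given $k_t=0$.

In both cases, the Paley–Zygmund inequality gives $\mathbb P(|\xi_t|\ge\frac12)\ge\frac1{48}$, while $\mathbb P(|\xi_t|>10)\le3\cdot10^{-4}$. So each of the intervals $\pm[\frac12,10]$ has probability at least $0.01$.

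By averaging, some $\vartheta\in[-\frac14,\frac14]$ satisfies $\mathbb P(|\xi_t-\vartheta|<2\delta_1)\le8\delta_1$. Call $\xi_t$ *clear* if $|\xi_t-\vartheta|\ge2\delta_1$. The bits $\sigma_t=\mathbf 1\{\xi_t>\vartheta\}$ satisfy the hypothesis of Lemma 15(a).

Call a step *forced* if $k_t=0$ and $\xi_t$ lies in a prescribed one of the intervals $\pm[\frac12,10]$. This has conditional probability at least $1/400$, and it produces a clear bit of our choice.

**Step 2: the loss.** Apply Lemma 16 with $\delta=\delta_1/(2\bar M)$. Extend $\mathsf H$ multilinearly to $[0,1]^K$. Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Define
$$H(x)=\mathsf H\Big(\psi\Big(\frac{\Lambda_k(x/\nu)-\vartheta}{\delta_1}\Big)_{k\le K}\Big),$$
$$h(x,y)=\frac12\sum_i\lambda_ix_i^2+\frac m2\|y\|^2+\frac12\chi\Big(\frac{\|y\|}R\Big)\,y^\top\big(H(x)-mI\big)y,\qquad R=c_0\nu .$$
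Here $\chi:[0,\infty)\to[0,1]$ is smooth, compactly supported and equal to $1$ on $[0,1]$.

We take $\chi$ to vary slowly in $\log t$, so that $|t\chi'(t)|+|t^2\chi''(t)|$ is small. Then $\nabla^2_{yy}h$ lies in a compact convex set $\mathcal K'\subset\mathcal H$ that contains the range of $\mathsf H$ and depends only on $\mathsf H$. Choose $a$ with $\|A(H)^{\pm1}\|\le e^a$ on $\mathcal K'$. Note that $a$ does not depend on $\delta_1$ or $\bar M$.

The $i$th derivative of $H$ is $O(\nu^{-i})$. So the last term of $h$ contributes $O(c_0)$ to the $xx$ and $xy$ blocks of the Hessian, and $O(c_0^2\nu)$ to $\nabla_xh$. For small $c_0$ we therefore have $h\in\mathcal F$.

Use this $h$ in (6), with $w_0=0$ and $z_i=(\phi_i\mathbf 1,0)$. Let $S'$ replace $z_n=0$ by $(0,b\varepsilon\mathbf e)$, where
$$\varepsilon=\min\{1/b,\ R\underline\rho^{-T}\}.$$
The run on $S$ has $y_t\equiv0$. The run on $S'$ satisfies
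$$Y_{t+1}=A(\tilde H_t)Y_t+\varepsilon k_tB\mathbf e,\qquad\tilde H_t=\int_0^1\nabla_{yy}^2h(x_t,\tau y_t)\,d\tau\in\mathcal K' .$$
We have $\tilde H_t=H(x_t)$ whenever $\|y_t\|\le R$ or $H(x_t)=mI$.

By Lemma 7, $x_t/\nu$ is within $O(c_0^2)$ of the linear run of Lemma 16. Decrease $c_0$ so that this changes each $\Lambda_k(x_t/\nu)$ by at most $\delta_1/2$. Then
$$M_t\le\bar M\ \text{ and }\ \xi_{t-1},\dots,\xi_{t-K}\text{ clear}\quad\Longrightarrow\quad H(x_t)=\mathsf H(\sigma_{t-1},\dots,\sigma_{t-K}). \tag{10}$$

**Step 3: a Lyapunov function that repels from zero.** We use a Foster–Lyapunov drift argument for a negative moment. Consider an epoch $[t,t+N)$ with $N\ge K$ and $Y_t\ne0$. Call it *spoiled* if
$$\varepsilon\sum_{i=t}^{t+N-1}k_i>\tfrac16e^{-2aN}\|Y_t\| .$$
In an unspoiled epoch, the additive terms change each state by at most half the norm of the homogeneous solution with the same matrices. In particular $\|Y_{t+i}\|/\|Y_t\|\in[e^{-a'},e^{a'}]$ for $i\le N$, where $a'=aN+\log2$.

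Let $\hat Y$ be obtained from $Y_t$ in $N$ homogeneous steps, using the actual matrices for the first $K$ steps and the rule $\mathsf H$ afterwards. Put $Z=\log(\|\hat Y\|/(2\|Y_t\|))$. Then $|Z|\le a'$, and Lemma 15(a) gives $\mathbb E_tZ\ge N\log\rho_2-C$.

Fix $N$ so that this lower bound is at least $N\log\rho_1+1$ and $\omega^N\le\frac14$. Fix $\theta\in(0,1]$ with $e^{\theta a'}\le\frac54$ and $\theta a'^2\le\frac12$. With $\lambda_0=\rho_1^{-\theta N}\in[\frac45,1)$, we obtain
$$\mathbb E_te^{-\theta Z}\le1-\theta\,\mathbb E_tZ+\theta^2a'^2\le\lambda_0-\theta/2 .$$

Put $M_*=10/(\theta(1-\omega))$. Choose $\delta_1$ small and $\bar M\ge10M_*$ large, so that the following holds with conditional probability at least $1-\theta/10$ whenever $M_t\le4M_*$: all $\xi_i$ in the epoch are clear, and all $M_i$ in it are at most $\bar M$.

Define $U_t=\|Y_t\|^{-\theta}\max\{1,M_t/M_*\}$. We claim that
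$$\mathbb E_t\big[U_{t+N}\mathbf 1_{\text{unspoiled}}\big]\le\lambda_0U_t+CR^{-\theta}. \tag{11}$$
Write $M_{t+N}=\omega^NM_t+W$, where $\mathbb E_tW\le\theta M_*/10$. There are two cases.

$\boxed{M_t\ge4M_*}$ Here $\max\{1,M_{t+N}/M_*\}\le(M_t/4+W)/M_*$. So the left side of (11) is at most $\frac54(\frac14+\frac1{10})U_t\le\lambda_0U_t$.

$\boxed{M_t<4M_*}$ Here $\max\{1,M_{t+N}/M_*\}\le1+W/M_*$. If $\|Y_t\|>e^{-a'}R$, the left side of (11) is at most $CR^{-\theta}$. Otherwise an unspoiled epoch stays in $\|Y\|\le R$. Outside an event of probability at most $\theta/10$, (10) then gives $\|Y_{t+N}\|\ge e^Z\|Y_t\|$. The left side of (11) is therefore at most
$$\|Y_t\|^{-\theta}\Big(\lambda_0-\frac\theta2+\frac54\cdot\frac{2\theta}{10}\Big)\le\lambda_0U_t .$$

**Step 4: starting the perturbation.** Define $\delta_2\in(0,1)$ by $\rho_1^{1-\delta_2}=\underline\rho$. Let $K_0\ge1$ be a constant to be fixed in Step 5, and take $T$ large enough that $K_0\varepsilon\le R$. Let $\tau$ be the first time at which $\|Y_\tau\|\ge K_0\varepsilon$ and $M_\tau\le M_*$. We claim that
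$$\mathbb P(\tau\le\delta_2T+C)\ge c\pi, \tag{12}$$
with constants depending on $K_0$.

With probability at least $c\pi$, index $n$ is drawn during the first $\lceil\delta_2T\rceil$ steps. Just after the first such step, $\|Y\|\ge\varepsilon$. Given all the $k_i$, we have $\mathbb E|\xi_i|\le1$, so $M\le M_*$ at that time with conditional probability at least $\frac12$.

Forced steps preserve the bound $M\le M_*$. Force $K$ steps, after which (10) applies. By Lemma 15(a), some bit string of constant length makes the rule multiply the current norm by at least $e^{aK}K_0$. Force that string. The run follows the rule as long as $\|Y\|<K_0\varepsilon\le R$, so it must reach $K_0\varepsilon$. This proves (12).

**Step 5: growth and persistence.** Condition on the history up to $\tau$, on the event in (12), and consider the epochs starting at $t_i=\tau+iN$. By (11),
$$\mathbb E\big[U_{t_i}\mathbf 1_{\text{no earlier epoch spoiled}}\big]\le\lambda_0^i(K_0\varepsilon)^{-\theta}+CR^{-\theta}. \tag{13}$$
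By Markov's inequality, an epoch starting at $t$ is spoiled with conditional probability at most $\min\{1,C\varepsilon/\|Y_t\|\}\le C\varepsilon^\theta U_t$. Summing (13), the probability that some epoch starting before $T$ is spoiled is at most
$$CK_0^{-\theta}+CT\underline\rho^{-\theta T},$$
where $C$ does not depend on $K_0$. Choose $K_0$, and then $T$, large enough that this is at most $\frac1{10}$.

Let $T'=T-N_2$, where $N_2$ is a constant fixed in Step 6. The last $t_i\le T'$ has $iN\ge(1-\delta_2)T-C$. Apply Markov's inequality to (13) at this $i$, and also to $M_{T'}$, whose conditional mean is at most $1.1M_*$. With conditional probability at least $\frac12$,
$$\|Y_{T'}\|\ge c\min\{\varepsilon\underline\rho^T,R\}=c\,\varepsilon\underline\rho^T,\qquad M_{T'}\le10M_* . \tag{14}$$

We also need an upper bound on $Y_{T'}$. Since $\|\nabla_yh-my\|\le CR$, Lemma 7 with any fixed $\bar r\in(r,1)$ gives
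$$\|Y_{T'}\|\le CR+C\varepsilon\sum_{i<T'}\bar r^{\,T'-i}k_i .$$
The second term exceeds $R$ with unconditional probability at most $C\varepsilon b/(nR)\le C\underline\rho^{-T}\pi$. So for large $T$, with probability at least $c\pi$, both (14) and $\|Y_{T'}\|\le C_1R$ hold. The constant $C_1$ does not depend on $N_2$.

**Step 6: from the state to the output.** Force the last $N_2$ steps, which keeps $M\le10M_*$. Prescribe zeros for the first $N_2-N_1$ of them. After $K$ of these steps, (10) gives $\tilde H_t=mI$. Since $A(m)$ is stable, a large constant $N_2$ brings $\|Y\|$ below $e^{-aN_1}R$.

The run then follows the rule during the final $N_1$ steps, and we prescribe the bits of Lemma 15(b). This gives $\|y_T\|\ge c\|Y_{T'}\|$. Altogether,
$$\mathbb E\|y_T\|\ge c\pi\varepsilon\underline\rho^T\ge c\pi\min\{\underline\rho^T/b,\ \nu\}\ge c\min\{\underline\rho^T/n,\ \pi\nu\}.$$
Lemma 10 completes the proof. $\blacksquare$

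## 6 Discussion

Two rates govern the worst-case uniform stability of NAG. When $\rho<1$, the sector IQC certifies the optimal order $1/n$. When $\rho>1$, the failure of this certificate reflects the behavior of the algorithm itself. A perturbation can then grow at rate $\rho$ until it reaches the optimization error $r^T+\nu$. Theorem 8 expresses this in one formula, from single samples to full batches.

The result has three limitations.

1. The constants in (3) depend on the tuning and on $\kappa$. Only (4) is fully explicit.
2. The bounds fix the two exponential rates but not subexponential corrections. In particular, they do not settle long horizons on the boundary $\rho=1$.
3. The lower bounds concern the coupled stability of Definition 2. They do not by themselves imply a large generalization gap.

## Appendix A. A Strictly Interpolable Run at the Worst-Case Rate

A *trajectory* is a sequence of data $(u_t,g_t,a_t)_{t\ge0}$ in a Hilbert space, together with a vector $v_0$, such that
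$$v_{t+1}=pu_t+qg_t,\qquad u_{t+1}+g_{t+1}=(1+\mu)v_{t+1}-\mu v_t,\qquad Q_{ij},\,a_i,\,a_i^*\ge0 .$$
The conditions $a_i,a_i^*\ge0$ are the interpolation inequalities against the datum $(0,0,0)$. By Lemma 12, each finite piece of a trajectory is an exact run on some $h\in\mathcal F$ with $\nabla h(0)=0$.

A trajectory is *self-similar with ratio $r_2$* if shifting all indices by one multiplies all inner products and all $a_i$ by $r_2^2$. Self-similar worst cases are central to Pokutta and Stellato (2026) and Pasechnyuk-Vilensky and Takáč (2026). We derive the version we need by the resolvent argument of Krein–Rutman theory.

**Lemma 18.** *For $0<r_1<r$, there is a self-similar trajectory with ratio $r_2\in(r_1,1)$ and with $\langle u_i,g_j\rangle\ne0$ for some $i,j$.*

**Proof.** Represent a trajectory by the array $\Gamma$ of its inner products and values. Under orthogonal sums, these arrays form a convex cone. The cone is closed under entrywise limits and invariant under the shift $\mathsf S$.

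The functional $|\Gamma|=\|X_0\|^2$ is linear, and it bounds every entry up to a constant. Hence $\{|\Gamma|=1\}$ is compact for entrywise convergence. Also $\sup_{|\Gamma|=1}|\mathsf S^t\Gamma|=\Phi(t)^2$.

For $\lambda>r^2$, put $\mathsf R_\lambda=\sum_{t\ge0}\lambda^{-t}\mathsf S^t$ and $m_\lambda=\sup_{|\Gamma|=1}|\mathsf R_\lambda\Gamma|<\infty$. Then
$$\mathsf S\mathsf R_\lambda\Gamma=\mathsf R_\lambda\mathsf S\Gamma=\lambda(\mathsf R_\lambda\Gamma-\Gamma). \tag{15}$$
This gives $|\mathsf R_\lambda\mathsf S\Gamma|\le\lambda(1-1/m_\lambda)|\mathsf R_\lambda\Gamma|$. Iterating shows that $r^2\le\lambda(1-1/m_\lambda)$, so $m_\lambda\to\infty$ as $\lambda\downarrow r^2$.

Choose $\Gamma_\lambda$ with $|\Gamma_\lambda|=1$ and $|\mathsf R_\lambda\Gamma_\lambda|\to\infty$. By (15), any limit point $\Gamma$ of $\mathsf R_\lambda\Gamma_\lambda/|\mathsf R_\lambda\Gamma_\lambda|$ satisfies $\mathsf S\Gamma=r^2\Gamma$ and $|\Gamma|=1$. If some $\langle u_i,g_j\rangle$ is nonzero, we are done.

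Otherwise the spans of the $u_i$ and of the $g_j$ are orthogonal. The recursion then splits into two linear recurrences, with characteristic polynomials $\zeta^2-pL(\zeta)$ and $\zeta^2-qL(\zeta)$. Since $\|X_t\|=r^t$, one of them has a root of modulus at least $r$. By continuity, for some $\lambda\in(p,q)$ the polynomial $\zeta^2-\lambda L(\zeta)$ has a root with $r_1<|\zeta|<1$. The run $w_t=\zeta^t$ on $h(w)=\lambda|w|^2/2$, $w\in\mathbb C$, is self-similar and has $\langle u_0,g_0\rangle>0$. $\blacksquare$

**Lemma 19.** *For the trajectory of Lemma 18 and each $t\ge1$, there is a datum $\tilde t$ at the point $w_t$ with $Q_{i\tilde t},Q_{\tilde ti}\ge c\,r_2^{2t}$ for all $i<t$.*

**Proof.** For a datum $\tilde t=(u,g,a)$ with $u+g=w_t$,
$$Q_{i\tilde t}+Q_{\tilde tj}=a_i+a_j^*+\langle u,g\rangle-\langle u_i,g\rangle-\langle u,g_j\rangle .$$
Changing $a$ moves the two summands by opposite amounts. It therefore suffices to show that
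$$D_t:=\max_u\min_{i,j<t}\,(Q_{i\tilde t}+Q_{\tilde tj})\ge c\,r_2^{2t}.$$

The expression is strongly concave in $u$, so the minimax theorem applies. For probability vectors $\lambda,\lambda'$ on $\{0,\dots,t-1\}$, write $\Delta_u=\sum_i\lambda_iu_i-u_t$ and $\Delta_g=\sum_j\lambda_j'g_j-g_t$. Maximizing over $u$ shows that $D_t$ is the minimum over $\lambda,\lambda'$ of
$$\sum_{i,j}\lambda_i\lambda_j'Q_{ij}+\tfrac14\|\Delta_u+\Delta_g\|^2=\sum_i\lambda_iQ_{it}+\sum_j\lambda_j'Q_{tj}+\tfrac14\|\Delta_u-\Delta_g\|^2 . \tag{16}$$
The equality uses $Q_{it}+Q_{tj}=Q_{ij}+\langle u_t-u_i,g_t-g_j\rangle$. All terms in (16) are nonnegative, so the minimizing weights satisfy $\|\Delta_u\|,\|\Delta_g\|\le2\sqrt{D_t}$.

By self-similarity, $D_t/r_2^{2t}$ is nonincreasing. Suppose for contradiction that it tends to zero.

First, $\sum_i\lambda_iQ_{it}=\sum_i\lambda_ia_i-a_t-\langle g_t,\Delta_u\rangle$, and $a_i\ge r_2^{-2}a_t$ for $i<t$. Hence
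$$(r_2^{-2}-1)\,a_0r_2^{2t}\le D_t+2\|g_t\|\sqrt{D_t}=o(r_2^{2t}).$$
So $a_0=0$, and by symmetry $a_0^*=0$. Therefore $Q_{ij}=-\langle u_i,g_j\rangle$ for all $i,j$.

Second, each $u_l$ is within $2\sqrt{D_l}$ of the convex hull of its predecessors. By induction, every $u_l$ with $l\ge t$ is within $\sum_{k\ge t}2\sqrt{D_k}=o(r_2^t)$ of the convex hull of $u_0,\dots,u_{t-1}$. Since $u_l\to0$, some convex combination $\hat u=\sum_{i<t}\hat\lambda_iu_i$ has $\|\hat u\|=o(r_2^t)$. For $k\ge0$ and $i<t$,
$$\hat\lambda_i\,r_2^{2i}Q_{0k}=\hat\lambda_iQ_{i,i+k}\le-\langle\hat u,g_{i+k}\rangle\le\|\hat u\|\,\|g_0\|\,r_2^i .$$
Dividing by $r_2^{2i}$ and summing over $i<t$ gives $Q_{0k}\le C\|\hat u\|r_2^{-t}\to0$. So $Q_{0k}=0$, and exchanging the roles of $u$ and $g$ gives $Q_{k0}=0$. By self-similarity all $\langle u_i,g_j\rangle$ vanish, which contradicts Lemma 18. $\blacksquare$

**Proof of Lemma 13.** For each $1\le t\le T$, use Lemma 12 to interpolate the data $0,\dots,t-1,\tilde t$ on a finite-dimensional space that also contains $v_0$. Run NAG on this interpolant for $T$ steps from $X_0$. Take the orthogonal sum of these $T$ runs, with vectors scaled by $T^{-1/2}$ and values by $T^{-1}$. The result is an exact run with
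$$Q_{ij}\ge c\,r_2^{2T}/T\ge c\,r_1^{2T}\qquad(i\ne j).$$
Its initial state and initial datum are bounded by a constant. By Lemma 7 and smoothness, so are all its data.

It remains to start from rest. Renumber the times to begin at $2$. Define $v_1$ by $w_2=(1+\mu)v_2-\mu v_1$, and set $w_1=(1+\mu)v_1$ and $w_0=v_0=0$. Add data at $w_0$ and $w_1$, with gradients $v_1$ and $v_2$ and with $a_0=a_1=0$. The NAG recursion now holds from rest, and the new pairs satisfy $Q_{ij}\ge-C$.

Scale this family by a small constant, and take its orthogonal sum with the scalar run $e_t$ from the proof of Lemma 10. For that run, $Q_{ij}$ is a fixed positive multiple of $(e_i-e_j)^2$. By (7), all the new pairs now have $Q_{ij}\ge c$. The other pairs still have $Q_{ij}\ge c\,r_1^{2T}$. By Lemma 12, the combined family is an exact run. $\blacksquare$
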